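\documentclass{article}
\usepackage{booktabs}
\usepackage{float}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\vr}{\mathcal{R}}
\newcommand{\vs}{\mathcal{S}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\WA}{\mathrm{WA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\flr}[1]{\lfloor #1 \rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Temporal Voting: Foresight, Strategyproofness and\\ Asymptotic Extended Justified Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\vspace{1cm}
\setcounter{tocdepth}{2}
\tableofcontents
\end{titlepage}

\begin{abstract}
In online temporal voting, $n$ voters cast nonempty approval ballots in each of $T$ rounds, and each round's winner is chosen before the next round is seen. Borodin and Lueger exhibited a gap between strategyproofness for voters who care only about the current round and strategyproofness for voters who care equally about all rounds. We ask how much foresight is compatible with asymptotic extended justified representation (EJR).

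First, \emph{every} online rule can be replaced by a deterministic online rule that is strategyproof for voters who consider $k$ rounds at a time and costs each voter at most $k3^n$ rounds of satisfaction, however large $T$ is. This yields EJR up to the same additive constant. Second, if voters instead discount the future by any factor $\delta>0$, then deterministic strategyproof online rules cannot beat round-robin dictatorship by more than a constant factor: for even $n$ and $n/2$ alternatives, some group receives only an $O(1/n)$ fraction of its EJR entitlement. Third, for every known $\delta<1$, an arbitrarily small probability of a random choice restores exact strategyproofness in expectation. With that probability and the numbers of voters and alternatives fixed, the expected additive EJR loss is $O(H\log(HT))$, where $H=\lceil 1/(1-\delta)\rceil$. Finally, for $n\geq 90$ and quadratically many alternatives, linear dependence on $k$ and $H$ is necessary, and full strategyproofness forces a loss linear in $T$ even for randomized rules.
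\end{abstract}

\section{Introduction}
In temporal voting a fixed electorate makes one decision after another, and fairness is judged over the whole sequence. Think of a reading group with $n$ members that selects a paper every week. Majority voting may ignore a minority forever, and the obvious repair is to let the members take turns. Nobody has a reason to lie under that arrangement, but it makes no use of agreement. Suppose that every week there is a paper that half of the members would enjoy, and that each of them also has a private favourite. Taking turns may select only private favourites. Each of these members is then pleased one week in $n$, although together they could claim every second week. Extended justified representation (EJR) is the axiom that protects this claim. The natural way to pursue it is to favour those who have been pleased least, but this rewards a member who pretends to dislike a paper that will be chosen anyway.

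The reward for such a lie comes later, so its appeal depends on how far ahead the voter looks. Borodin and Lueger \cite{bl} study the two extremes. For voters who care only about the present round they define online strategyproofness (OSP), and they show that Perpetual Phragm\'en and other proportional rules satisfy it. For voters who value all rounds equally the appropriate notion is full strategyproofness (SP), which those rules fail. Taking turns, or Temporal Serial Dictator (TSD), is SP and asymptotically satisfies proportional justified representation (PJR), a weaker axiom than EJR. They draw attention to the gap between OSP and SP, and ask whether TSD is in some sense the best SP rule and how quickly truthful rules can converge to proportionality.

Most voters lie between the extremes: they plan a limited number of rounds ahead, or they discount the future. For both kinds of voter, we determine when a truthful online rule can satisfy EJR asymptotically. The answers are different. Bounded lookahead costs only an additive constant, whereas the slightest interest in \emph{every} future round reduces deterministic rules to the level of TSD. Randomization repairs this for every discount factor below one, and cannot repair it at one.

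\subsection{Our contributions}
In section \ref{sec:lookahead} we give a general reduction. Any online rule, however manipulable, can be turned into a deterministic online rule that is strategyproof for voters with lookahead $k$, and under which no voter's satisfaction ever falls more than $k3^n$ behind. This gives EJR up to an additive $k3^n$. To our knowledge, no online rule was known to combine asymptotic EJR even with OSP, which is the case $k=1$.

In section \ref{sec:deterministic} we consider deterministic online rules that are strategyproof for some discount factor $\delta>0$, a class that includes all deterministic online SP rules. For even $n\geq4$ and $n/2$ alternatives, every such rule has an instance in which half of the voters agree in at least half of the rounds, yet have average satisfaction at most $T/n$. Up to rounding, TSD gives this much to every voter. Thus TSD approximates EJR optimally within the class, up to a constant factor. No anonymity, neutrality or efficiency assumption is needed.

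In section \ref{sec:randomized} we overcome this barrier for every known $\delta<1$, given a bound $m$ on the number of alternatives per round. Our rules are exactly strategyproof in expectation, and with probability $1-\eps$ their entire output is that of a deterministic rule. Let $H=\lceil1/(1-\delta)\rceil\leq T$ and fix $n,m,\eps$. We obtain EJR with expected additive loss $O(H\log T)$, and a general reduction with loss $O(\sqrt{HT}\log T)$.

In section \ref{sec:lower} we prove the lower bounds that complete table \ref{tab:results}. We also show that the exponential dependence on $n$ in the first reduction and the square root in the second cannot be avoided.

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
Voters & Deterministic rules & Randomized rules\\
\midrule
Lookahead $k$ & $\Theta(k)$ & $\Theta(k)$\\
Discount factor $0<\delta<1$ & $\Theta(T)$ & $\Omega(H)$ and $O(H\log T)$\\
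No discounting (SP) & $\Theta(T)$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{The optimal additive EJR loss of a truthful online rule. Here $n\geq90$ is even, $m\geq n^2$, both are fixed, and $k$ and $H$ are sufficiently large and at most $T$.}
\label{tab:results}
\end{table}

\section{Preliminaries}

\subsection{The model}
We use the model of \cite{bl} and also allow randomization. The voters are $N=\{1,\dots,n\}$. In round $t$ a finite ordered set $C_t$ of alternatives arrives, and each voter $i$ casts a nonempty ballot $A_t(i)\subseteq C_t$. A ballot is \emph{full} if it equals $C_t$ and \emph{proper} otherwise. The ballots of round $t$ form the profile $A_t$. We write an instance as $A^T=(A_1,\dots,A_T)$, leaving the sets $C_t$ implicit. When a bound on $|C_t|$ is needed we call it $m$, with $m\geq2$.

An online rule $\vr$ selects the winner of round $t$ using only the first $t$ rounds and, if it is randomized, its own coins. It does not know $T$. We write $\sat_t(i,\vr(\tilde A^T))$ for the probability that voter $i$ \emph{truly} approves the winner of round $t$ when the reported ballots are $\tilde A^T$, and $\sat(i,\vr(\tilde A^T))$ for the sum of these probabilities over $t\leq T$.

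\subsection{Definitions}
\begin{definition}[Discounted strategyproofness ($\delta$-SP)]
Let $\delta\in[0,1]$. An online rule $\vr$ is $\delta$-SP if for every truthful instance $A^T$, voter $i$, round $t\leq T$, and $\tilde A^T$ that differs from $A^T$ only in the ballots of $i$ in rounds $t,\dots,T$,
\begin{equation}\label{eq:sp}
\sum_{s=t}^T\delta^{s-t}\,\sat_s(i,\vr(\tilde A^T))\ \leq\ \sum_{s=t}^T\delta^{s-t}\,\sat_s(i,\vr(A^T)).
\end{equation}
\end{definition}

\begin{definition}[Lookahead strategyproofness ($k$-LSP)]
An online rule is $k$-LSP if \eqref{eq:sp} holds with $\delta=1$ whenever $T-t<k$.
\end{definition}

OSP is the case $\delta=0$ (with $0^0=1$) and also the case $k=1$. SP is the case $\delta=1$. As in \cite{bl}, the ballots of the other voters are arbitrary but fixed, and the manipulator may know all of them in advance.

A group $G\subseteq N$ \emph{agrees} in a round if its members approve a common alternative, and it is \emph{$\ell$-cohesive} if it agrees in at least $\ell$ rounds. Groups are always nonempty. EJR entitles some member of every $\ell$-cohesive group to satisfaction $\flr{\ell|G|/n}$. PJR asks only for this many rounds in which at least one member is satisfied.

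\begin{definition}[EJR loss]
The deficit of a sequence of winners is the least $\Delta\geq0$ such that, for every $\ell$, every $\ell$-cohesive group $G$ has a member who approves at least $\flr{\ell|G|/n}-\Delta$ winners. For given $n$ and $m$, $\loss_\vr(T)$ is the supremum of the expected deficit of $\vr$ over instances with at most $T$ rounds. The rule satisfies EJR asymptotically if $\loss_\vr(T)=o(T)$.
\end{definition}

Discounting thus describes the incentives of voters, while fairness is counted over all rounds as usual. Our reductions are stated in terms of the following voter-by-voter comparison.

\begin{definition}[Matching a rule]
A rule $\vs$ matches a rule $\vr$ within $B(T)$ if $\sat(i,\vs(A^T))\geq\sat(i,\vr(A^T))-B(T)$ for every instance $A^T$ and every voter $i$.
\end{definition}

\section{Related work}
The framework is due to Lackner \cite{lackner}. The justified representation axioms come from multi-winner voting \cite{aziz} and were carried over by Bulteau et al.\ \cite{bulteau} and Chandak et al.\ \cite{chandak}. The latter prove that Perpetual Phragm\'en satisfies PJR and that EJR is attainable offline. Still stronger axioms are attainable offline in polynomial time \cite{teh}. Exact EJR is not attainable online \cite{verifying}, so some loss is unavoidable even without incentive constraints.

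Peters \cite{peters} proves that proportionality conflicts with strategyproofness for weakly efficient multi-winner rules. Delemazure et al.\ \cite{delemazure} prove a similar result for anonymous party-approval rules, which correspond to temporal voting with static ballots. Their theorems concern exact axioms with at least as many voters as seats, and TSD shows that the axioms they use can be approached as $T$ grows. Our impossibility results persist in this limit. Incentives in sequential decisions are studied by Elkind et al.\ \cite{welfare} and Lackner et al.\ \cite{freeriding}. Recent relaxations of strategyproofness in static models bound the gain from manipulation \cite{approxsp} or the information of the manipulator \cite{sinay}. The closest work to ours is that of Borodin and Lueger \cite{bl}.

Several of our tools have a history elsewhere. Delaying the effect of reports to deter discounting agents is familiar from repeated auctions \cite{amin}, Stackelberg games \cite{haghtalab} and online allocation \cite{dai}. Mixing in a strictly truthful lottery to make approximate truthfulness exact is an idea of Nissim et al.\ \cite{nissim}; see \cite{huh} for related work online. Our setting has no payments, and a voter who approves everything cannot be penalized in that round at all, so these ideas need an additional step. Unlike the linking of decisions by Jackson and Sonnenschein \cite{js}, our rules use no prior.

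Steering a vector of payoffs by reweighting goes back to Blackwell \cite{blackwell}. Lemma \ref{lem:cover} is a one-sided, batched relative of the perceptron boundedness theorem \cite{block}. Both it and proposition \ref{prop:exp} draw on vector balancing games \cite{barany}. The basic guarantee of the Nash lottery for agreeing groups is due to Aziz, Bogomolnaia and Moulin \cite{abm}. We prove everything that we use.

\section{Fair and truthful rules under bounded lookahead}\label{sec:lookahead}

For weights $\alpha\in\mathbb R^n_{\geq0}$, let $\WA_\alpha$ select an alternative whose approvers have the largest total weight. Ties are broken in favour of more approvers, and then by the order on $C_t$. The following properties are standard (compare \cite{bl}).

\begin{lemma}\label{lem:wa}
Under $\WA_\alpha$ in a single round: (i) a voter who is unsatisfied when truthful is unsatisfied whatever she reports; (ii) a truthful satisfied voter stays satisfied if her weight is raised; (iii) if $N$ agrees, then everyone approves the winner.
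\end{lemma}
\begin{proof}
Suppose that voter $i$ truly approves $a$ and not $c$. Her truthful ballot maximizes the lead of $a$ over $c$, both in weight and in number of approvers. So if $c$ beats $a$ when she is truthful, it always does, which gives (i). Raising her weight only increases the lead of $a$, which gives (ii). An alternative approved by everyone maximizes both criteria, which gives (iii).
\end{proof}

\subsection{Delayed Tracking}
We will follow an arbitrary rule by running $\WA_\alpha$ with old weights. Whatever the weights are, the other rule cannot beat $\WA_\alpha$ in weighted satisfaction. The task is to choose them so that no \emph{individual} falls far behind.

Let $V$ be the set of nonzero vectors in $\{-1,0,1\}^n$ whose first nonzero entry is $1$. Call $D\in\mathbb R^n$ \emph{$\rho$-covered} if $D\leq\sum_{v\in V}a_vv$ coordinatewise for some real numbers with $|a_v|<\rho$. Exactly $3^{n-1}$ vectors of $V$ are nonzero in any given coordinate, so every coordinate of a $\rho$-covered vector is below $\rho3^{n-1}$.

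\begin{lemma}\label{lem:cover}
Let $D$ be $\rho$-covered. The function
\[
\Phi(\alpha)=\rho\sum_{v\in V}\ln\cosh\ip{\alpha}{v}-\ip{\alpha}{D}
\]
has a unique minimizer $\alpha=\alpha(D,\rho)$ over $\mathbb R^n_{\geq0}$. If $L<\rho$ and each of $z_1,\dots,z_L$ is a convex combination of vectors $y\in\{-1,0,1\}^n$ with $\ip{\alpha}{y}\leq0$, then $D+z_1+\dots+z_L$ is $\rho$-covered.
\end{lemma}
\begin{proof}
Let the numbers $a_v$ witness that $D$ is $\rho$-covered. Since $\ln\cosh x\geq|x|-\ln2$, for $\alpha\geq0$ we have
\[
\Phi(\alpha)\geq\sum_{v\in V}(\rho-|a_v|)\,|\ip{\alpha}{v}|-\rho|V|\ln2 .
\]
As $V$ contains the unit vectors, $\Phi$ is strictly convex and tends to infinity on $\mathbb R^n_{\geq0}$. Hence it has a unique minimizer $\alpha$ there. All partial derivatives at $\alpha$ are nonnegative, that is,
\[
D\leq\sum_{v\in V}b_vv,\qquad\text{where } b_v=\rho\tanh\ip{\alpha}{v}.
\]
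Each nonzero $y$ in the statement is $v$ or $-v$ for some $v\in V$. It can be $v$ only if $b_v\leq0$, and $-v$ only if $b_v\geq0$. Therefore $z_1+\dots+z_L=\sum_v b'_vv$ with $|b'_v|\leq L$ and $b_vb'_v\leq0$. It follows that $|b_v+b'_v|\leq\max(|b_v|,|b'_v|)<\rho$ for all $v$.
\end{proof}

Fix an online rule $\vr$. Let $x_t(c)$ be the probability that it selects $c$ in round $t$, which is a function of the first $t$ reported profiles. Let $u_t(c)\in\{0,1\}^n$ indicate the voters who report approving $c$. Divide time into consecutive blocks of lengths $L_1\leq L_2\leq\cdots$. The following rule keeps separate accounts for odd and even blocks, so that a whole block passes before any ballot affects the weights.

\begin{algorithm}[H]
\caption{Delayed Tracking (DT) of $\vr$}
\For{$j=1,2,\dots$}{
$D_j\gets$ the sum of $z_t$ over the rounds of blocks $j-2,j-4,\dots$ \tcp*{$D_1=D_2=0$}
$\alpha_j\gets\alpha(D_j,3L_j/2)$\;
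\For{each round $t$ of block $j$}{
select $w_t\gets\WA_{\alpha_j}(A_t)$\;
$z_t\gets\sum_{c\in C_t}x_t(c)\,(u_t(c)-u_t(w_t))$\;
}}
\end{algorithm}

\begin{lemma}\label{lem:dt}
DT is well defined and matches $\vr$ within $3^nL_b$, where $b$ is the block containing round $T$.
\end{lemma}
\begin{proof}
In block $j$ we have $\ip{\alpha_j}{u_t(c)-u_t(w_t)}\leq0$ for every $c$, by the choice of $w_t$. By induction and lemma \ref{lem:cover}, $D_j$ is $(3L_j/2)$-covered, and remains so after adding the vectors $z_t$ from any initial part of block $j$. Thus $\sum_{t\leq T}z_t$ is a sum of two $(3L_b/2)$-covered vectors, one for each parity, and its coordinates are below $3^nL_b$. Coordinate $i$ is the satisfaction of $i$ under $\vr$ minus her satisfaction under DT.
\end{proof}

\begin{theorem}\label{thm:lookahead}
For every online rule $\vr$, deterministic or randomized, and every $k\geq1$, there is a deterministic $k$-LSP online rule that matches $\vr$ within $k3^n$.
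\end{theorem}
\begin{proof}
Run DT with $L_j=k$ for all $j$. Lemma \ref{lem:dt} gives the bound. The weights of round $s$ depend only on rounds before $s-k$. Hence lies that begin in round $t$ do not change the weights of rounds $t,\dots,t+k-1$, and by lemma \ref{lem:wa}(i) they help in none of these rounds.
\end{proof}

For large $n$ one may prefer to take for $\alpha_j$ the positive part $D_j^+$, as in \cite{blackwell}. The rule remains $k$-LSP, and it runs in polynomial time given the lotteries $x_t$. If $z$ is the sum of the $z_t$ over all or part of block $j$, then $\|(D_j+z)^+\|_2^2\leq\|D_j^++z\|_2^2\leq\|D_j^+\|_2^2+nk^2$. So this variant matches $\vr$ within $2k\sqrt{n\lceil T/k\rceil}$.

\subsection{Tracking the Nash lottery}
Let \textsc{Nash} be the online rule that draws the winner of each round $t$ from a lottery $x$ maximizing $\prod_{i\in N}x(A_t(i))$. The first bound below is the average fair share property of \cite{abm}. The second records some slack that we will spend in section \ref{sec:randomized}.

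\begin{lemma}\label{lem:nash}
Under \textsc{Nash}, the members of an $\ell$-cohesive group $G$ have average expected satisfaction at least $\ell|G|/n$. If $G\neq N$, the average is at least $\ell|G|/n+Z/n^3$, where $Z$ is the number of rounds containing a full ballot.
\end{lemma}
\begin{proof}
Let $g=|G|$ and fix a round. Let $P$ be the set of voters with proper ballots, $q=|P|$, $d=n-q$, and $p_i=x(A_t(i))>0$. The lottery maximizes $\sum_{i\in P}\ln p_i$. Differentiating in the direction of an alternative $c$ gives
\[
\sum_{i\in P:\ c\in A_t(i)}1/p_i\leq q .
\]
By Cauchy--Schwarz, any $g'\geq1$ voters in $P$ who agree have $\sum p_i\geq g'^2/q$. In particular $p_i\geq1/n$ for all voters.

Suppose that $G$ agrees in this round, with $g'$ members in $P$ and $d'$ outside. Then $\sum_{i\in G}p_i\geq\sigma$, where $\sigma=g'^2/q+d'$ and the first term is omitted if $q=0$. If $d=0$ then $\sigma=g^2/n$. If $q=0$ then $\sigma=g\geq g^2/n$, with equality only for $G=N$. Otherwise
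\[
\sigma\geq g'^2/q+d'^2/d\geq g^2/n .
\]
Equality throughout requires $d'\in\{0,d\}$ and $g'/q=d'/d$, and so again $G=N$. The difference $\sigma-g^2/n$ is an integer multiple of $1/(n\max(q,1))$. Hence it is at least $1/n^2$ when $d\geq1$ and $G\neq N$.

A round in which $G$ does not agree still contributes at least $1/n$ to its total satisfaction. Summing over rounds, the total is at least $\ell g^2/n$, and at least $\ell g^2/n+Z/n^2$ if $G\neq N$. Now divide by $g\leq n$.
\end{proof}

\begin{theorem}\label{thm:ejr-lookahead}
For every $k\geq1$ there is a deterministic $k$-LSP online rule under which every $\ell$-cohesive group $G$ has average satisfaction at least $\ell|G|/n-k3^n$. In particular, its EJR loss is at most $k3^n$ for all $T$ and $m$.
\end{theorem}
\begin{proof}
Apply theorem \ref{thm:lookahead} to \textsc{Nash} and use lemma \ref{lem:nash}.
\end{proof}

\section{Deterministic rules under discounting}\label{sec:deterministic}

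One might expect a small discount factor to behave like a short lookahead. For deterministic rules it does not. We prove this using an incentive requirement that does not depend on how voters trade one round against another.

\begin{definition}[Costless manipulation]
A costless manipulation is a change of one voter's ballot in one round of an instance that lowers her satisfaction in no round and raises it in some round.
\end{definition}

A rule that is $\delta$-SP for some $\delta\in(0,1]$ has no costless manipulation, and a rule with no costless manipulation is OSP.

Fix a deterministic online rule with no costless manipulation, and a set $C$ of alternatives used in every round. We call a finite sequence $h$ of profiles a \emph{history}, write $hP$ for its extension by a profile $P$, and let $f_h(P)$ be the last winner on $hP$. Two histories are \emph{$i$-adjacent} if they differ only in the ballot of voter $i$ in one round and have the same winner in that round. Write $h\approx h'$ if they are joined by a possibly empty chain of adjacencies, in which the voters may vary. Directly from the definition,
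\begin{equation}\label{eq:extend}
h\approx h'\quad\text{implies}\quad hP\approx h'P .
\end{equation}

Equivalent histories need not lead to the same winners later on, since a ballot may affect the future of other voters. However, they must resolve a conflict between two opposing camps in the same way.

\begin{lemma}\label{lem:polar}
Let $c\in C$, and let $P$ be a profile in which every ballot is $\{c\}$ or $C\setminus\{c\}$. If $h\approx h'$, then $f_h(P)=c$ if and only if $f_{h'}(P)=c$.
\end{lemma}
\begin{proof}
It suffices to treat $i$-adjacent histories, differing in round $s$, say. We claim that $i$ is satisfied in the same rounds after $s$ on $hP$ and on $h'P$. Otherwise, truncate both at the first round after $s$ where her satisfaction differs, and assume by symmetry that she is satisfied there on $h'P$. Regard the truncation of $hP$ as truthful. By changing her ballot in round $s$, she keeps all winners up to and including round $s$, keeps her satisfaction in the intermediate rounds, and gains the last round. This is a costless manipulation, which proves the claim. Finally, her satisfaction at $P$ determines whether the winner is $c$.
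\end{proof}

\begin{lemma}\label{lem:same}
If $f_h(P)=f_h(Q)$, then $hP\approx hQ$.
\end{lemma}
\begin{proof}
Let $w$ be the common winner. Change the ballots of $P$ to $\{w\}$ one at a time. The winner stays $w$ at each step, as otherwise a voter with true ballot $\{w\}$ would gain by reporting her previous ballot, contrary to OSP. So $hP\approx hU$, where $U$ is the profile in which everyone casts $\{w\}$. In the same way $hQ\approx hU$.
\end{proof}

We now build two equivalent histories at once, each aimed at one half of the electorate. In every round, one of the targeted halves agrees and is ignored, while the other is too divided to benefit.

\begin{theorem}\label{thm:deterministic}
Let $n\geq4$ be even, and let $\vr$ be a deterministic online rule with no costless manipulation; for example, let $\vr$ be $\delta$-SP for some $\delta\in(0,1]$. For every $T$ there is an instance with $T$ rounds and $n/2$ alternatives in which:
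\begin{enumerate}
\item[(i)] some $\lceil T/2\rceil$-cohesive group of $n/2$ voters has average satisfaction at most $T/n$;
\item[(ii)] some group with EJR entitlement at least $\flr{T/8}$ has no member with satisfaction above $2T/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Split $N$ into halves $G_1$ and $G_2$. Let $|C|=n/2$ and $c\in C$. Let $P$ be the profile in which the voters of $G_1$ cast $\{c\}$ and those of $G_2$ cast $C\setminus\{c\}$. Say that a half is \emph{ignored} in a round if it agrees but none of its members is satisfied. Say that it is \emph{divided} if its members cast distinct singletons, in which case exactly one of them is satisfied.

We construct histories $h_1\approx h_2$, starting from empty ones. Each step adds a round to both so that, for some ordering $(j,j')$ of $(1,2)$, the half $G_j$ is ignored in the new round of $h_j$ and the half $G_{j'}$ is divided in the new round of $h_{j'}$.

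By lemma \ref{lem:polar}, either both or neither of $f_{h_1}(P)$ and $f_{h_2}(P)$ equal $c$. Put $j=2$ in the first case and $j=1$ in the second. Then $G_j$ is ignored in the last round of $h_jP$. Let $w=f_{h_j}(P)$, and let $Q$ be a profile in which the voters of $G_j$ cast $\{w\}$ and $G_{j'}$ is divided. Extend $h_{j'}$ by $Q$. To extend $h_j$ we consider two cases.
\begin{itemize}
\item If $f_{h_j}(Q)\neq w$, extend $h_j$ by $Q$. Then $G_j$ is ignored, and $h_jQ\approx h_{j'}Q$ by \eqref{eq:extend}.
\item If $f_{h_j}(Q)=w$, extend $h_j$ by $P$. Then $G_j$ is ignored, and $h_jP\approx h_jQ\approx h_{j'}Q$ by lemma \ref{lem:same} and \eqref{eq:extend}.
\end{itemize}
This completes the step.

After $T$ steps there is an index $j$ such that, on $h_j$, the half $G_j$ is ignored in at least $T/2$ rounds and divided in all others. Its members have total satisfaction at most $T/2$, which proves (i). Fewer than $n/4$ of them can have satisfaction above $2T/n$. The others form a $\lceil T/2\rceil$-cohesive group of more than $n/4$ voters, which proves (ii).
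\end{proof}

TSD is SP and gives every voter at least $\flr{T/n}$ \cite{bl}, while no entitlement exceeds $T$. As $T$ grows, it therefore secures a $1/n$ fraction of every EJR entitlement. By theorem \ref{thm:deterministic}, no deterministic online SP rule secures more than $16/n$. The naive rule is thus best in its class, up to a constant factor, in its worst-case approximation of EJR. This remains true if SP is weakened to $\delta$-SP for any $\delta>0$.

\section{Randomized rules under discounting}\label{sec:randomized}

Throughout this section, fix $\delta\in(0,1)$, $\eps\in(0,1)$ and a bound $m$ on the number of alternatives per round. Let $H=\lceil1/(1-\delta)\rceil$. Since $\delta\leq e^{-1/H}$, the quantity
\begin{equation}\label{eq:K}
K(t)=\left\lceil H\ln\frac{8nm^4t^5}{\eps}\right\rceil\qquad\text{satisfies}\qquad\delta^{K(t)}\leq\frac{\eps}{8nm^4t^5}.
\end{equation}

\subsection{Audited Tracking}
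Under DT with long blocks, a lie pays off so late that a tiny immediate penalty would deter it. We create this penalty with a rare lottery, which we call an audit although it verifies nothing. The difficulty lies with voters whose true ballot is full. Such a voter has nothing to lose in the present round, and she may remain indifferent until her lie has reached the weights. We reward her honesty in two ways. Every full ballot slightly improves her later audits, and a long run of full ballots earns her a brief period of priority.

Fix a rule $\vr$ and block lengths $L_1\leq L_2\leq\cdots$. For a round $t$ in block $j$, let $\lambda(t)$ be the last round of block $j-2$, or $0$ if $j\leq2$. The weights of DT in round $t$ depend only on rounds up to $\lambda(t)$. Define the window
\[
W_t=\{s:\lambda(t)<s\leq t-K(t)\}.
\]
A voter is \emph{eligible} in round $t$ if all her reported ballots in $W_t$ are full; this holds vacuously if $W_t$ is empty. Round $t$ is an \emph{override} if some eligible voter casts a proper ballot in it. Finally, let
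\[
\theta_t(i)=\frac12+\sum_{s<t:\ i\text{ reported }C_s\text{ in round }s}\frac1{4m^2s^2}\ \in\ [1/2,1).
\]

\begin{algorithm}[H]
\caption{Audited Tracking (AT) of $\vr$}
\For{$t=1,2,\dots$}{
\eIf{round $t$ is an override}{
$\hat w_t\gets\WA_\alpha(A_t)$, where $\alpha_i=1$ if $i$ is eligible and $\alpha_i=0$ otherwise\;
}{
$\hat w_t\gets$ the winner of round $t$ when DT is run on $A^t$\;
}
with probability $1-\eps/(2t^2)$, select $\hat w_t$\;
otherwise hold an audit: draw $i\in N$ and $c\in C_t$ uniformly; if $c\notin A_t(i)$, then with probability $\theta_t(i)$ replace $c$ by a fresh uniform draw from $C_t$; select $c$\;
}
\end{algorithm}

We call $\hat w_t$ the \emph{provisional winner}. The simulated run of DT keeps its own accounts and is not told about overrides or audits. Provisional winners therefore depend only on the ballots. The expected number of audits over all time is $\eps\pi^2/12<\eps$, so with probability at least $1-\eps$ every provisional winner is selected.

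\begin{theorem}\label{thm:at}
For every online rule $\vr$ and all nondecreasing block lengths, AT is $\delta$-SP on instances with at most $m$ alternatives per round.
\end{theorem}
\begin{proof}
It suffices to show that a lie in a single round $s$ is unprofitable when the voter's earlier reports are arbitrary and her later reports are truthful. Indeed, any misreport is reached by introducing its false ballots one at a time in chronological order. Each step is a lie of this kind and does not affect earlier rounds.

Let voter $i$ lie in round $s$ only, and let $r\geq s$ be the first round in which her true ballot is proper. She is satisfied in rounds $s,\dots,r-1$ whatever happens, and if there is no such $r\leq T$ there is nothing to prove. We compare the truthful run with the lying run, giving round $t\geq r$ the weight $\delta^{t-r}$. Let $\eta=\eps/(8nm^4r^4)$. We show that the lie gains at most $\eta/4$ from provisional winners and loses at least $\eta$ from audits.

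\medskip\noindent\emph{Provisional winners.}
We claim that if $t\geq r$ and $t-K(t)<r$, then $\hat w_t$ is at least as good for $i$ in the truthful run. We may assume that her true ballot in round $t$ is proper. The eligibility of the other voters is the same in both runs. If in the truthful run $i$ is the only eligible voter with a proper ballot, then she approves $\hat w_t$ and we are done. So assume that she is not.

Suppose that $t=s$. Her own eligibility and the weights of DT are the same in both runs. Either she is ineligible or another eligible voter casts a proper ballot, so her report does not affect whether the round is an override. Both runs use the same weights, and lemma \ref{lem:wa}(i) applies.

Suppose that $t>s$, so that both runs have the same profile in round $t$. If $i$ is eligible in the truthful run, then another eligible voter casts a proper ballot, and the round is an override in both runs. The only possible difference is that the lie lowers her weight from $1$ to $0$, and lemma \ref{lem:wa}(ii) applies. If $i$ is ineligible in the truthful run, then in that run she casts a proper ballot in some round of $W_t$. This round precedes $s$, because $W_t$ ends before $r$ and her true ballots in rounds $s,\dots,r-1$ are full. Hence she is ineligible in the lying run too, and $\lambda(t)<s$, so the weights of DT coincide. The two runs then have the same provisional winner. This proves the claim.

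Every remaining round has $t-r\geq K(t)\geq1$. By \eqref{eq:K}, the total gain in these rounds is at most
\[
\sum_{t>r}\delta^{K(t)}\leq\frac{\eps}{8nm^4}\sum_{t>r}t^{-5}\leq\eta/4 .
\]

\noindent\emph{Audits.}
Audits of other voters are unaffected by the lie. Voter $i$ is audited in round $t$ with probability $\eps/(2nt^2)$. Let $\mu$ be the uniform distribution on $C_t$. If her true ballot is $A$ and she reports $\tilde A$, the audit satisfies her with probability
\[
\mu(A)+\theta_t(i)\,\gamma(A,\tilde A),\qquad\text{where }\gamma(A,\tilde A)=\mu(A\cap\tilde A)-\mu(A)\mu(\tilde A).
\]
We always have $0\leq\gamma(A,A)\leq1$. If $A$ is proper and $\tilde A\neq A$, then $\gamma(A,A)\geq1/m^2$ and
\[
\gamma(A,A)-\gamma(A,\tilde A)=\mu(A\setminus\tilde A)(1-\mu(A))+\mu(\tilde A\setminus A)\mu(A)\geq1/m^2 .
\]

If $r=s$, the lie loses at least $\eps/(4nm^2s^2)$ from the audit of round $s$. It raises each later $\theta_t(i)$ by at most $1/(4m^2s^2)$, which is worth at most
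\[
\frac1{4m^2s^2}\sum_{t>s}\frac{\eps}{2nt^2}\leq\frac{\eps}{8nm^2s^2}.
\]
The net loss is at least $\eps/(8nm^2s^2)\geq\eta$.

If $r>s$, the lie replaces a full ballot by a proper one, and lowers each later $\theta_t(i)$ by $1/(4m^2s^2)$. This helps in no audit, and in round $r$ it loses at least
\[
\frac{\eps}{2nr^2}\cdot\frac1{4m^2s^2}\cdot\frac1{m^2}\geq\eta .\qedhere
\]
\end{proof}

\subsection{Asymptotic analysis}
It remains to bound the harm done by overrides.

\begin{lemma}\label{lem:override}
A block contains at most $nK(T)$ overrides among the rounds up to $T$.
\end{lemma}
\begin{proof}
Fix a voter, and let $t_0$ be the first round of the block in which she is eligible and casts a proper ballot. If $t\leq T$ is a later such round of the block, then $t_0\notin W_t$. As $t_0>\lambda(t)$, this means that $t<t_0+K(t)\leq t_0+K(T)$. So each voter causes at most $K(T)$ overrides in the block.
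\end{proof}

For an arbitrary rule $\vr$ we balance the number of overrides against the block length. For EJR we can do much better, because the full ballots that precede an override create enough slack to pay for it.

\begin{theorem}\label{thm:discount}
Let $\delta,\eps\in(0,1)$, let $H=\lceil1/(1-\delta)\rceil$, and let each round have at most $m$ alternatives.
\begin{enumerate}
\item[(i)] For every online rule $\vr$ there is a randomized $\delta$-SP online rule that, for all $T\geq H$, matches $\vr$ within
\[
O\Big(\sqrt{HT}\,\big(3^n+n\log(nmT/\eps)\big)\Big).
\]
\item[(ii)] There is a randomized $\delta$-SP online rule whose EJR loss is $O\big(3^nn^4H\log(nmHT/\eps)\big)$.
\end{enumerate}
The implied constants are absolute. Each of these rules agrees in all rounds with a fixed deterministic rule with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
Both rules are instances of AT, and so are $\delta$-SP by theorem \ref{thm:at}.

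(i) Take $L_j=jH$. Round $T$ lies in a block $b\leq1+\sqrt{2T/H}$. The selected winner differs from that of DT only in overrides and audits. By lemmas \ref{lem:dt} and \ref{lem:override}, AT matches $\vr$ within $3^nbH+bnK(T)+\eps$.

(ii) Take $\vr=\textsc{Nash}$ and $L_j=\lceil120\,n^4H\ln y_j\rceil$, where $y_j=2nmHj/\eps\geq4$. Let $T_j$ be the last round of block $j$. We have $T_{j+1}\leq2jL_{j+1}\leq120\,y_j^5$ and $8nm^4/\eps\leq y_j^4$. Hence
\[
K(T_{j+1})\leq1+H(29\ln y_j+5\ln120)\leq60H\ln y_j,\qquad\text{and so}\qquad L_j\geq2n^4K(T_{j+1}).
\]

Suppose that a round $t\leq T$ of block $j+1$ is an override. Some voter cast only full ballots in $W_t$, and this window includes the first $L_j-K(T_{j+1})\geq n^4K(T_{j+1})$ rounds of block $j$. On the other hand, block $j+1$ has at most $nK(T_{j+1})$ overrides. Summing over blocks, there are at most $L_1+Z/n^3$ overrides in total, where $Z$ is the number of rounds containing a full ballot.

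Let round $T$ lie in block $b$, and let $G\neq N$ be $\ell$-cohesive. By lemmas \ref{lem:dt} and \ref{lem:nash}, its average satisfaction from the provisional winners is at least
\[
\frac{\ell|G|}{n}+\frac Z{n^3}-3^nL_b-\Big(L_1+\frac Z{n^3}\Big)\geq\frac{\ell|G|}n-(3^n+1)L_b .
\]
For $G=N$, lemma \ref{lem:wa}(iii) shows that everyone approves the provisional winner whenever $N$ agrees. Each audit increases the deficit by at most one. The expected deficit is therefore at most $(3^n+1)L_b+\eps$, and $b\leq T$.
\end{proof}

\section{Lower bounds on the rate of convergence}\label{sec:lower}

\subsection{The price of foresight for EJR}
The next theorem applies to randomized rules, and its proof uses only ballots that are the same in every round. The idea is that a voter who leaves a large party obtains almost two shares of satisfaction through small alliances, while she continues to enjoy the party's alternative. To prevent this, the party's alternative must gain almost two shares for each member, and there are not enough rounds for that.

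\begin{theorem}\label{thm:lower}
Let $n\geq90$ and $m\geq\binom n2+1$, and let $\vr$ be a possibly randomized online rule. If $\vr$ is $\delta$-SP with $\delta\in[0,1]$, then
\[
\loss_\vr(T)\geq\frac{1+\delta+\dots+\delta^{T-1}}{60n}-1 .
\]
If $\vr$ is $k$-LSP, then $\loss_\vr(T)\geq\min(k,T)/(60n)-1$. In particular, no online SP rule satisfies EJR asymptotically for such $n$ and $m$.
\end{theorem}
\begin{proof}
Let $\tau\leq T$ be a random number of rounds, independent of the coins of $\vr$. In the discounted case let $\Pr[\tau\geq t]=\delta^{t-1}$ for $1\leq t\leq T$, and in the lookahead case let $\tau=\min(k,T)$. In both cases no voter can increase her expected satisfaction in the first $\tau$ rounds by lying. Put $u=\mathbb E[\tau]/n$ and $\beta=1+\loss_\vr(T)$. We must show that $\beta\geq u/60$.

There is one alternative for each pair of voters, approved by exactly that pair, and one further alternative $c$, approved by a set $S\subseteq N$. This profile is repeated in every round. Among the first $\tau$ rounds, let $X(S)$ be the expected number won by $c$, and let $Y_i(S)$ be the expected number won by pairs containing $i$. Then
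\begin{equation}\label{eq:total}
\sum_{i\in N}Y_i(S)=2(nu-X(S)).
\end{equation}

Let $s=|S|$ with $3\leq s<n$, and consider a realization with deficit $\Delta$ after $\tau$ rounds. Any two voters agree in all rounds, so all but at most one of the voters outside $S$ have satisfaction at least $2\tau/n-1-\Delta$. Every nonempty subset of $S$ also agrees in all rounds. Consider $S$, then $S$ without its most satisfied member, then $S$ without its two most satisfied members. We find that the three most satisfied members of $S$ have total satisfaction at least $(3s-3)\tau/n-3(1+\Delta)$. Taking expectations,
\begin{align}
\sum_{i\notin S}Y_i(S)&\geq(n-s-1)(2u-\beta),\label{eq:out}\\
\sum_{i\in S}Y_i(S)&\geq(3s-3)u-3X(S)-3\beta.\label{eq:in}
\end{align}
Write $\xi=(s+1)u-X(S)$. Then \eqref{eq:total}, \eqref{eq:out} and \eqref{eq:in} give
\[
\max(0,\ 3\xi-6u-3\beta)\leq\sum_{i\in S}Y_i(S)\leq2\xi+n\beta .
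\]
Thus $-n\beta/2\leq\xi\leq6u+(n+3)\beta$, and so
\begin{gather}
(s-5)u-(n+3)\beta\leq X(S)\leq(s+1)u+n\beta/2,\label{eq:X}\\
\sum_{i\in S}Y_i(S)\leq12u+(3n+6)\beta.\label{eq:Y}
\end{gather}

A voter $i\in S$ can omit $c$ from all her ballots. Since this is unprofitable,
\[
X(S)+Y_i(S)\geq X(S\setminus\{i\})+Y_i(S\setminus\{i\}).
\]
Let $F(s)$ be the average of $X(S)$ over sets of size $s$. Let $q=\flr{n/3}$ and $q<s\leq2q$, so that $s$ and $n-s+1$ both exceed $n/3$. Average the last inequality over all $S$ of size $s$ and all $i\in S$. Using \eqref{eq:out} for sets of size $s-1$ and \eqref{eq:Y} for sets of size $s$,
\[
F(s)-F(s-1)\geq\frac{n-s}{n-s+1}(2u-\beta)-\frac{12u+(3n+6)\beta}{s}\geq2u-\frac{42u}n-11\beta .
\]
Summing over $s$ and comparing with \eqref{eq:X},
\[
(2q-14)u-\frac{11n\beta}3\leq F(2q)-F(q)\leq(q+6)u+\Big(\frac{3n}2+3\Big)\beta .
\]
Hence $(q-20)u\leq6n\beta$. For $n\geq90$ we have $q-20\geq n/10$, and so $\beta\geq u/60$.
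\end{proof}

\subsection{The cost of matching an arbitrary rule}
We finish with two limits on general reductions. First, a bound in theorem \ref{thm:lookahead} that is independent of $T$ must be exponential in $n$, already for $k=1$.

\begin{proposition}\label{prop:exp}
Let $n=2d+1$ with $d\geq1$, and $m=2$. There is a deterministic online rule $\vr$ such that if a possibly randomized OSP rule $\vs$ matches $\vr$ within a constant $B$, then $B\geq(2^d-1)/(8d)$.
\end{proposition}
\begin{proof}
The alternatives are $a$ and $b$. The rule $\vr$ selects $b$ if voter $n$ casts $\{a\}$, and selects $a$ otherwise. We describe the other ballots by a vector $y\in\{-1,0,1\}^d$. Voters $j$ and $d+j$ cast $\{a\}$ and $\{b\}$ respectively if $y_j=1$, the reverse if $y_j=-1$, and full ballots if $y_j=0$. After any sequence of such rounds, let $D_j$ be the satisfaction of voter $j\leq d$ under $\vr$ minus her expected satisfaction under $\vs$. The same difference for voter $d+j$ is $-D_j$, so $|D_j|\leq B$.

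Suppose that $B<(2^d-1)/(8d)$. The $2^d$ subset sums of $D_1,\dots,D_d$ lie in an interval of length at most $dB$, so two of them differ by less than $1/8$. This gives $y\neq0$ with $|\ip Dy|<1/8$, which we use in the next round. By OSP, $\vs$ is at least as likely to select $a$ when voter $n$ casts $\{a\}$ as when she casts $\{b\}$. For one of these two ballots, it therefore disagrees with $\vr$ with probability $p\geq1/2$. With that ballot, $D$ changes by $\pm py$, and $\|D\|_2^2$ grows by at least $p^2-p/4\geq1/8$. Repeating this step contradicts the boundedness of $D$.
\end{proof}

Second, the rate $\sqrt{HT}$ in theorem \ref{thm:discount}(i) is optimal up to the logarithmic factor when $T/H$ is large, already for two voters.

\begin{proposition}\label{prop:sqrt}
Let $n=m=2$, $\delta\in(0,1)$ and $h=\flr{1/(1-\delta)}$. There is a deterministic online rule $\vr$ such that if a possibly randomized $\delta$-SP rule $\vs$ matches $\vr$ within $B$ on all instances with at most $T$ rounds, then $B\geq\sqrt{hT/24}-h$.
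\end{proposition}
\begin{proof}
Voter 2 always casts $\{b\}$. Call a round \emph{contested} if voter 1 casts $\{a\}$, and \emph{quiet} if she casts $\{a,b\}$. The rule $\vr$ selects $a$ if the current round ends a run of $h+1$ contested rounds, and selects $b$ otherwise. It maximizes total satisfaction in both kinds of round. Since voter 2 is never more than $B$ behind $\vr$ under $\vs$, voter 1 is never more than $B$ ahead.

Let $M$ be a multiple of $h$ with $2h+4B\leq M\leq3h+4B$. Take a history of at most $T-M$ such rounds that is empty or ends in a quiet round. If $M$ contested rounds follow, $\vr$ gives voter 1 exactly $M-h$ of them, so $\vs$ gives her at least $M-h-2B\geq M/2$ in expectation. Hence, for some $j\leq M-h$, she wins at least $h/2$ of rounds $j+1,\dots,j+h$ of this continuation in expectation.

Now continue the history instead with $j$ quiet rounds and then $h$ contested rounds. Voter 1 is satisfied in the quiet rounds regardless, and could report them as contested. By $\delta$-SP, when truthful she must win at least $\delta^{h-1}h/2$ of the $h$ contested rounds in expectation. This exceeds $h/6$, as $\delta\geq1-1/h$ gives $\delta^{h-1}\geq1/e$. Add one more quiet round, and call this continuation a phase. Its length is at most $M+1\leq4(h+B)$.

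Starting from the empty history, we can complete $\flr{T/(4h+4B)}$ phases. The rule $\vr$ satisfies voter 2 in all of these rounds, while under $\vs$ she loses at least $h/6$ per phase. Thus $B\geq\frac h6\big(\frac T{4(h+B)}-1\big)$, which implies $(B+h)^2\geq hT/24$.
\end{proof}

\section{Conclusion and open problems}

For asymptotic EJR, with enough voters and alternatives, the gap between OSP and SP contains two boundaries. Deterministic online rules can accommodate every finite lookahead, but no positive discount factor. Randomized online rules can accommodate every discount factor below one, but not the factor one. On the feasible side of each boundary the conclusion goes beyond EJR, since a truthful rule can asymptotically give each voter whatever any online rule would give her.

Some quantitative questions remain. We do not know whether the factor $\log T$ in theorem \ref{thm:discount}(ii) is necessary. The bounds in theorems \ref{thm:ejr-lookahead} and \ref{thm:discount} are exponential in $n$, and the weights are defined by a sum of exponentially many terms. Proposition \ref{prop:exp} rules out a polynomial constant for general reductions, but not for EJR itself. Is there an OSP rule whose EJR loss is polynomial in $n$ and independent of $T$?

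Theorem \ref{thm:deterministic} uses groups that are only guaranteed to agree in half of the rounds. For groups that agree in every round, the proof of theorem \ref{thm:lower} rules out asymptotic EJR when $\delta=1$, but deterministic rules with $0<\delta<1$ remain open. It is also open whether a randomized online SP rule can secure a constant fraction of every EJR entitlement as $T$ grows. Finally, audits make honesty optimal by a very small margin, and they do not address coalitions. It would be useful to know how much proportionality a larger margin costs.

\end{document}
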